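# A SHORT PROOF OF CONE-CONVEXITY FOR TWO-STAGE STOCHASTIC MULTI-OBJECTIVE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of a theorem of Gupta and Hunter on two-stage stochastic multi-objective linear programs (TSSMOLPs): the global Pareto set is nonempty and bounded, and its sum with the nonnegative orthant is closed and convex. The probability space is arbitrary. We assume a nonempty compact convex first-stage feasible set, relatively complete recourse, and an integrable bound on the second-stage objective values that is uniform in the first-stage decision. The original hypotheses imply these three. The proof rests on one auxiliary linear program, solved scenario by scenario, together with dominated convergence. It uses no results from the theory of random sets.

**Key words:** stochastic programming; multi-objective linear programming; selection expectation; cone-convexity

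## 1 Introduction

In a two-stage stochastic program, one decision is fixed before a random outcome is observed, and a second decision responds to that outcome. When the second stage has several linear objectives, its optimal value is replaced by a set of nondominated vectors. Gupta and Hunter [2024, 2025] define the TSSMOLP by adding the expectation of this random set to the first-stage cost. Their main theorem states that, under compactness, recourse, and integrability assumptions, the resulting global Pareto set is cone-convex. In this article, we prove that theorem directly from the definitions.

### 1.1 Motivating example

To see why linearity does not settle the matter at once, consider a single scenario, zero first-stage cost, and a second-stage image set equal to the triangle with vertices $(0,3)$, $(1,1)$, and $(3,0)$. The nondominated set consists of the two edges that meet at $(1,1)$. Averaging the nondominated points $(0,3)$ and $(3,0)$ produces $(3/2,3/2)$, which is not an outcome of the TSSMOLP. It must be replaced by a better, nondominated point, such as $(1,1)$.

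On a general probability space, such replacements must be made measurably. Further, to prove closedness, outcomes belonging to a convergent sequence of first-stage decisions must be transferred to the limiting decision. We carry out both tasks with the same linear program.

### 1.2 Related literature

The closest work is that of Gupta and Hunter; statement numbers below refer to their 2024 preprint. Their proof of Theorem 6.1 has three parts.

1. They study the second-stage image multifunction, including its Lipschitz continuity (Lemma 3.2).
2. They establish outer semicontinuity and graph-convexity of the expected multifunctions, using Fatou's lemma for random compact sets and the additivity of the selection expectation (Propositions 4.3 and 5.3).
3. They return to the original problem through a nondominance-equivalent reformulation (Lemmas 4.1 and 5.1, Theorem 5.2).

The abstract of their revised paper also describes a proof by reformulation. Our comparison is with the text of the preprint.

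For finite probability spaces, Hamel and Löhne [2024] write the recourse problem as one multi-objective linear program and observe that its minimizers have efficient second-stage components (their Proposition 2.3). The idea of comparing the TSSMOLP with the convex set of all feasible expected outcomes comes from these two works.

Our individual tools are classical. Enumerating bases is a standard way to obtain measurability in random linear programs; see Kall [1976], and see Heilmann [1977] for an approach through selection theorems. Our auxiliary program is a variant of the augmented reference-point scalarizations of Wierzbicki [1980] and Steuer and Choo [1983], and is related to the efficiency test of Benson [1978]. The limit argument is in the spirit of Aumann [1965, 1976], who shows that integration preserves upper semicontinuity.

### 1.3 Contribution and overview of main results

Our contribution is the proof. Under the three assumptions in the abstract, the closure $\mathcal K$ of the set of feasible expected outcomes is easily seen to be compact and convex (Lemma 4.1). The one substantial step shows that every point of $\mathcal K$ is matched or dominated by an outcome of the TSSMOLP (Proposition 4.2). This step replaces both the semicontinuity analysis and the reformulation theorem, and cone-convexity follows in a few lines (Theorem 5.1). The nondominance-equivalence of the two reformulations of Gupta and Hunter becomes a by-product (Corollary 5.2).

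Apart from Euclidean compactness and dominated convergence, the proof of the theorem uses only the two textbook facts stated next.

### 1.4 Notation and terminology

For $z,z'\in\mathbb R^p$, the relation $z'\leqq z$ is componentwise, and $z'$ *dominates* $z$ if $z'\leqq z$ and $z'\ne z$. The nonnegative orthant is $\mathbb R^p_{\geqq}$, and $\mathbf 1$ is the vector of ones. For $\mathcal S\subseteq\mathbb R^p$, the set $\mathcal S_{\mathrm N}$ consists of the points of $\mathcal S$ that no point of $\mathcal S$ dominates. Sums of sets are Minkowski sums, and *a.s.* means almost surely. We use the following facts.

* **(F1)** The image of a polyhedron under a linear map is a polyhedron, and hence is closed and convex [Rockafellar, 1970, Theorem 19.3].
* **(F2)** If the linear program $\min\{c^\intercal w:\mathsf Mw=r,\ w\geqq0\}$ is feasible and bounded below, then it has an optimal solution whose nonzero entries correspond to linearly independent columns of $\mathsf M$ [Bertsimas and Tsitsiklis, 1997, Chapter 2].

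## 2 TSSMOLP problem formulation

Let $\xi$ be a random vector on a probability space $(\Omega,\mathfrak A,\mathbb P)$. The first stage has feasible set $\mathcal X\subseteq\mathbb R^{q_1}$ and cost matrix $\mathsf C\in\mathbb R^{p\times q_1}$. The second-stage data $\mathsf D=\mathsf D(\xi)$, $\mathsf W=\mathsf W(\xi)$, $\mathsf T=\mathsf T(\xi)$, and $h=h(\xi)$ are $\mathfrak A$-measurable. The second-stage feasible and image sets are

$$
\mathcal Y(x,\xi)=\{y\in\mathbb R^{q_2}:\mathsf Wy=h-\mathsf Tx,\ y\geqq0\},\qquad
\mathcal V(x,\xi)=\mathsf D\,\mathcal Y(x,\xi)\subseteq\mathbb R^p,
$$

and $\mathcal V_{\mathrm N}(x,\xi)$ is the nondominated set of $\mathcal V(x,\xi)$. By (F1), in every scenario the graph

$$
\Gamma=\{(x,v):v\in\mathcal V(x,\xi)\}=\{(x,\mathsf Dy):\mathsf Tx+\mathsf Wy=h,\ y\geqq0\}
\tag{1}
$$

is closed and convex.

A *selection* of a set-valued map $\mathcal G$ on $\Omega$ is a random vector $G$ with $G\in\mathcal G$ a.s. The *selection expectation* is

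$$
\mathrm E[\mathcal G]=\operatorname{cl}\{\mathrm E[G]:G\text{ is an integrable selection of }\mathcal G\}.
$$

On a complete probability space, requiring $G(\omega)\in\mathcal G(\omega)$ whenever $\mathcal G(\omega)\neq\emptyset$ gives the same expectation, since $G$ may be redefined on a null set.

The TSSMOLP is

$$
\text{minimize}\quad \mathcal Z(x):=\mathsf Cx+\mathrm E[\mathcal V_{\mathrm N}(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X.
\tag{M}
$$

**Definition 2.1.** The image set of (M) is $\mathcal Z(\mathcal X)=\bigcup_{x\in\mathcal X}\mathcal Z(x)$, and the *global Pareto set* is $\mathcal Z_{\mathrm P}=(\mathcal Z(\mathcal X))_{\mathrm N}$.

**Assumption A.** *The set $\mathcal X$ is nonempty, compact, and convex.*

**Assumption B** (relatively complete recourse)**.** *For each $x\in\mathcal X$, $\mathcal Y(x,\xi)\ne\emptyset$ a.s.*

**Assumption C** (integrability)**.** *There is an integrable random variable $Z\ge0$ such that, for each $x\in\mathcal X$, $\mathcal V(x,\xi)\subseteq[-Z,Z]^p$ a.s.*

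**Remark 2.2.** The hypotheses of Gupta and Hunter [2024, Theorem 6.1] imply Assumptions A–C. Their Assumption 1 is Assumption B, and their Assumption 2 is Assumption A with $\mathcal X$ polyhedral. Their Assumption 4 is the integrability of

$$
Z^*=\sup_{x\in\mathcal X}\max\{\|z^{\mathrm I}(x,\xi)\|,\|z^{\mathrm{AI}}(x,\xi)\|\},
$$

where $z^{\mathrm I}$ and $z^{\mathrm{AI}}$ are the componentwise minimum and maximum of $\mathcal V(x,\xi)$. Every $v\in\mathcal V(x,\xi)$ satisfies $-Z^*\le z_k^{\mathrm I}\le v_k\le z_k^{\mathrm{AI}}\le Z^*$ for all $k$, so Assumption C holds with $Z=Z^*$. We do not need their Assumption 3, which requires $\mathcal Y(x,\xi)$ to be bounded a.s.

## 3 Measurable solutions of random linear programs

We construct selections by solving random linear programs. The following standard lemma shows that this can be done measurably.

**Lemma 3.1.** *Let $c$, $\mathsf M$, and $r$ be measurable, and suppose that $\min\{c^\intercal w:\mathsf Mw=r,\ w\geqq0\}$ is a.s. feasible and bounded below. Then some random vector is a.s. an optimal solution. The same holds if some of the equations are replaced by weak inequalities.*

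*Proof.* Slack variables reduce the second statement to the first. For each set $J$ of column indices, let $\mathsf M_J$ be the corresponding submatrix. If $J\ne\emptyset$ and $\det(\mathsf M_J^\intercal\mathsf M_J)\ne0$, let $w^J$ equal $(\mathsf M_J^\intercal\mathsf M_J)^{-1}\mathsf M_J^\intercal r$ on $J$ and zero elsewhere. Otherwise, let $w^J=0$. These finitely many vectors are measurable, and by (F2), a.s. one of them is optimal.

Assign to $w^J$ the value $c^\intercal w^J$ if it is feasible and $+\infty$ if it is not. In a fixed ordering of the sets $J$, choose the first vector of least value. This choice is measurable and a.s. optimal. □

## 4 Properties of the expected outcomes

Next, we allow all feasible recourse decisions, dominated or not, and define

$$
\mathcal K:=\operatorname{cl}\{\mathsf Cx+\mathrm E[G]:x\in\mathcal X,\ G\text{ is a selection of }\mathcal V(x,\xi)\}.
\tag{2}
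$$

Under Assumption C, every selection in (2) is integrable.

**Lemma 4.1.** *Under Assumptions A–C, the set $\mathcal K$ is nonempty, compact, and convex, and it contains $\mathcal Z(\mathcal X)$.*

*Proof.* For $x\in\mathcal X$, Lemma 3.1 with zero cost gives a selection $y$ of $\mathcal Y(x,\xi)$. Then $\mathsf Dy$ is a selection of $\mathcal V(x,\xi)$, so $\mathcal K\ne\emptyset$. The set $\mathcal K$ is closed and lies in $\mathsf C\mathcal X+[-\mathrm E[Z],\mathrm E[Z]]^p$, so it is compact. Since $\mathcal X$ and $\Gamma$ are convex, the pairs $(x,G)$ in (2) form a convex set. Thus $\mathcal K$, the closure of a linear image of that set, is convex. Finally, $\mathcal Z(\mathcal X)\subseteq\mathcal K$ because $\mathcal V_{\mathrm N}(x,\xi)\subseteq\mathcal V(x,\xi)$ and $\mathcal K$ is closed. □

We now show that neither the dominated decisions nor the closure in (2) can improve on the outcomes of (M).

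**Proposition 4.2.** *Under Assumptions A–C, for every $z\in\mathcal K$ there exists $z'\in\mathcal Z(\mathcal X)$ with $z'\leqq z$.*

*Proof.* Choose $x_n\in\mathcal X$ and selections $G_n$ of $\mathcal V(x_n,\xi)$ with $\mathsf Cx_n+\mathrm E[G_n]\to z$. Passing to a subsequence, assume that $x_n\to x\in\mathcal X$, so that $\mathsf Cx+\mathrm E[G_n]\to z$. Only countably many first-stage decisions are involved, so the pointwise statements below all hold outside a single null set.

For each $n\geq 1$, consider the random linear program

$$
\begin{aligned}
\text{minimize}\quad & t+\tfrac1n\mathbf 1^\intercal\mathsf Dy\\
\text{s.t.}\quad & y\in\mathcal Y(x,\xi),\quad \mathsf Dy\leqq G_n+t\mathbf 1,\quad t\ge0.
\end{aligned}
\tag{3}
$$

It is feasible by Assumption B, and its objective is at least $-pZ/n$ by Assumption C. Let $(y_n,t_n)$ be a measurable optimal solution, as provided by Lemma 3.1, and set $H_n=\mathsf Dy_n$.

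First, $H_n$ is a selection of $\mathcal V_{\mathrm N}(x,\xi)$. Indeed, if $\mathsf Dy$ dominated $H_n$ for some $y\in\mathcal Y(x,\xi)$, then $(y,t_n)$ would be feasible for (3) with a smaller objective value.

Second, $\mathrm E[t_n]\to0$. To see this, fix a scenario, and let $\delta_n\le2Z$ be the distance in the maximum norm from $G_n$ to the closed set $\mathcal V(x,\xi)$. The sequence $(G_n)$ is bounded, and $(x_n,G_n)$ lies in the closed set $\Gamma$. Hence every cluster point of $(G_n)$ lies in $\mathcal V(x,\xi)$, which gives $\delta_n\to0$. Take $y\in\mathcal Y(x,\xi)$ such that $\mathsf Dy$ attains the distance $\delta_n$. Then $(y,\delta_n)$ is feasible for (3), and comparing objective values yields

$$
0\le t_n\le\delta_n+\tfrac1n\mathbf 1^\intercal(\mathsf Dy-H_n)\le\delta_n+\frac{2pZ}{n}.
$$

Thus $t_n\to0$ and $t_n\le(2+2p)Z$ a.s., and dominated convergence applies.

Therefore, the points $z_n:=\mathsf Cx+\mathrm E[H_n]$ belong to $\mathcal Z(x)$ and satisfy

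$$
z_n\leqq\mathsf Cx+\mathrm E[G_n]+\mathrm E[t_n]\mathbf 1,
$$

where the right side converges to $z$. The set $\mathcal Z(x)$ is closed by definition and lies in $\mathcal K$, so it is compact. Any cluster point $z'$ of $(z_n)$ belongs to $\mathcal Z(x)$ and satisfies $z'\leqq z$. □

## 5 Cone-convexity of the global Pareto set

We now obtain the main result. By Remark 2.2, it includes Theorem 6.1 of Gupta and Hunter [2024].

**Theorem 5.1.** *Under Assumptions A–C, the global Pareto set $\mathcal Z_{\mathrm P}$ is nonempty and bounded, and $\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}$ is closed and convex.*

*Proof.* Given $z\in\mathcal K$, let $z^*$ minimize $\mathbf 1^\intercal v$ over the nonempty compact set $\{v\in\mathcal K:v\leqq z\}$. No point of $\mathcal K$ dominates $z^*$. Proposition 4.2 provides $z'\in\mathcal Z(\mathcal X)\subseteq\mathcal K$ with $z'\leqq z^*$, and so $z'=z^*$. Thus $z^*$ belongs to $\mathcal Z(\mathcal X)$ and is nondominated there; that is, $z^*\in\mathcal Z_{\mathrm P}$. Since $z^*\leqq z$, we have shown that

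$$
\mathcal Z_{\mathrm P}\subseteq\mathcal K\subseteq\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}.
$$

By Lemma 4.1, the first inclusion makes $\mathcal Z_{\mathrm P}$ bounded and the second makes it nonempty. Together they give $\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}=\mathcal K+\mathbb R^p_{\geqq}$. This is the sum of a compact convex set and a closed convex set, so it is closed and convex. □

The proof of the theorem is complete. As a further consequence of Proposition 4.2, we recover the equivalence of the reformulations, for which Assumption A is not needed.

**Corollary 5.2.** *Suppose Assumptions B and C hold. For each $x\in\mathcal X$, let $\mathcal Q(x,\xi)$ satisfy*

$$
\mathcal V_{\mathrm N}(x,\xi)\subseteq\mathcal Q(x,\xi)\subseteq\mathcal V(x,\xi)+\mathbb R^p_{\geqq}\quad\text{a.s.},
$$

*and set $\psi(x)=\mathsf Cx+\mathrm E[\mathcal Q(x,\xi)]$. Then the nondominated set of $\psi(\mathcal X)=\bigcup_{x\in\mathcal X}\psi(x)$ is $\mathcal Z_{\mathrm P}$.*

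*Proof.* Fix $x\in\mathcal X$, and let $G$ be an integrable selection of $\mathcal Q(x,\xi)$. Apply Lemma 3.1 with zero cost to the constraints $y\in\mathcal Y(x,\xi)$ and $\mathsf Dy\leqq G$. This gives a selection $H\leqq G$ of $\mathcal V(x,\xi)$. By Proposition 4.2 with $\{x\}$ in place of $\mathcal X$, the set $\mathcal Z(x)+\mathbb R^p_{\geqq}$ contains $\mathsf Cx+\mathrm E[H]$, and hence also $\mathsf Cx+\mathrm E[G]$. That set is closed because $\mathcal Z(x)$ is compact, so

$$
\mathcal Z(x)\subseteq\psi(x)\subseteq\mathcal Z(x)+\mathbb R^p_{\geqq}.
$$

Taking unions over $x$ gives $\psi(\mathcal X)+\mathbb R^p_{\geqq}=\mathcal Z(\mathcal X)+\mathbb R^p_{\geqq}$. The result follows because $\mathcal S_{\mathrm N}=(\mathcal S+\mathbb R^p_{\geqq})_{\mathrm N}$ for every $\mathcal S\subseteq\mathbb R^p$ [Ehrgott, 2005, Proposition 2.3]. □

The choice $\mathcal Q=\mathcal V$ gives Theorem 5.2 of Gupta and Hunter [2024]. The choice $\mathcal Q=(\mathcal V+\mathbb R^p_{\geqq})\cap(z^{\mathrm{AI}}+\epsilon-\mathbb R^p_{\geqq})$, where $\epsilon$ has positive entries, gives Part 1 of their Theorem 5.6.

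## 6 Concluding remarks

Under Assumptions A–C, cone-convexity of the global Pareto set reduces to the linear program (3). The small weight on the sum of the objectives forces its solution to be nondominated, while the variable $t$ absorbs the change in the first-stage decision. The argument makes no distinction between atomic and nonatomic measures. Since it constructs the required selections explicitly, it also avoids any analysis of the measurability or continuity of the nondominated multifunction.

## References

R. J. Aumann. Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications*, 12:1–12, 1965.

R. J. Aumann. An elementary proof that integration preserves uppersemicontinuity. *Journal of Mathematical Economics*, 3:15–18, 1976.

H. P. Benson. Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications*, 26:569–580, 1978.

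D. Bertsimas and J. N. Tsitsiklis. *Introduction to Linear Optimization*. Athena Scientific, Belmont, MA, 1997.

M. Ehrgott. *Multicriteria Optimization*. Springer, 2nd edition, 2005.

A. Gupta and S. R. Hunter. Properties of two-stage stochastic multi-objective linear programs. Preprint of August 12, 2024, *Optimization Online*.

A. Gupta and S. R. Hunter. Properties of two-stage stochastic multi-objective linear programs. *Mathematical Programming*, 2025. doi:10.1007/s10107-025-02280-7.

A. H. Hamel and A. Löhne. Multiple stage stochastic linear programming with multiple objectives: flexible decision making. arXiv:2407.04602, 2024.

W.-R. Heilmann. Optimal selectors for stochastic linear programs. *Applied Mathematics and Optimization*, 4:139–142, 1977.

P. Kall. *Stochastic Linear Programming*. Springer, Berlin, 1976.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, NJ, 1970.

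R. E. Steuer and E.-U. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. *Mathematical Programming*, 26:326–344, 1983.

A. P. Wierzbicki. The use of reference objectives in multiobjective optimization. In G. Fandel and T. Gal, editors, *Multiple Criteria Decision Making Theory and Application*, pages 468–486. Springer, Berlin, 1980.
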